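# Signed Distances as Recurrent Control Barrier Functions: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Mallada state that a sector-contained control barrier function with a piecewise linear decay rate turns the signed distance to a closed set, nested between two of its superlevel sets, into a recurrent control barrier function. We give a short, self-contained proof for forward complete, locally Lipschitz systems. It applies whenever their horizon is finite, once a sign in that horizon is corrected. A scalar example shows that the statement is false without the correction. The proof evaluates the recurrence condition at a single time and needs no feedback law, compactness or convexity. It also shows that any horizon exceeding both terms of their bound suffices, so the terms need not be added.

## I. Introduction

Safety is usually certified by a control invariant set, obtained from Hamilton–Jacobi reachability [4] or from a control barrier function (CBF) [3]. Such sets are hard to compute because their boundaries must fit the vector field. Recurrence asks less: a trajectory may leave the set if it returns within a bounded time. Shen, Sibai and Mallada [2] built barrier functions on this idea. Liu and Mallada [1] extended them to control systems as recurrent control barrier functions (RCBFs).

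The main result of [1], its Theorem 3, assumes a sector-contained CBF with a piecewise linear decay rate. It concludes that the negated signed distance to a closed set $S$, surrounding the CBF's safe set and lying within its domain, is an RCBF with an explicit horizon. In place of a proof, [1] refers to [2, Theorem 11], which treats systems without inputs. With inputs, one must also find a control that realizes the decay promised by the CBF inequality. The Lipschitz feedback normally used for this need not exist [6].

Our proof rests on one observation. At a fixed time, the RCBF condition applies an increasing map that is exponentially steep on *both* sides of zero. The signed distances to $S$ and to the CBF's safe set differ by an offset, and this map stretches the smallest offset beyond the largest. One chain of inequalities at the final time therefore suffices, whether or not the initial and final states lie in $S$. The chain has room to spare, so an approximate control is enough.

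We use the standing assumptions of [1] and cover every case in which its horizon is finite. One correction is necessary: the offset is printed in [1] with the wrong sign (Example 1).

Section II fixes the setting and credits earlier work. Section III proves the theorem. Section IV discusses the consequences for safety and is not needed for the proof. Section V concludes.

*Notation.* Fix any norm on $\mathbb R^n$. For a set $S$ with nonempty boundary, $\mathrm{sd}(x,S)$ is $-\mathrm{dist}(x,\partial S)$ on $S$ and $\mathrm{dist}(x,\partial S)$ off $S$. This function is continuous in $x$. We write $h_{\ge r}=\{x:h(x)\ge r\}$, and define $h_{\le r}$ and $h_{=r}$ likewise.

## II. Preliminaries and Related Work

### A. Problem Statement

We study $\dot x=F(x,u)$, with state in $\mathbb R^n$ and input in a nonempty set $U\subseteq\mathbb R^m$. Let $\mathcal U^{(0,s]}$ be the set of measurable signals $(0,s]\to U$, and let $\phi(t,x,u)$ be the trajectory from $x$ under $u$.

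**Assumption 1 (Forward Completeness).** Each initial state and each measurable input on $(0,\infty)$ determine a unique solution on $[0,\infty)$.

**Assumption 2 (Local Lipschitz Continuity).** $F$ is locally Lipschitz in $x$, uniformly in $u$.

From Assumption 2 we use only the continuity of $F(\cdot,v)$ for each $v\in U$.

### B. Barrier Functions

For $\alpha,\beta>0$, let $\gamma_{\alpha,\beta}(s)$ be $\alpha$ if $s\ge0$ and $\beta$ if $s<0$. Put $\gamma=\gamma_{\alpha,\beta}$ and $\kappa(s)=\gamma(s)s$. Fix $c>0$ and write $D_0=h_{\ge-c}$.

**Definition 1 (CBF).** A $C^1$ function $h:\mathbb R^n\to\mathbb R$ is a CBF over $D_0$ with rates $\alpha,\beta$ if, for every $y\in D_0$, some $v\in U$ satisfies
$$\nabla h(y)^\top F(y,v)\ge-\kappa(h(y)).\tag{1}$$

**Definition 2 (Sector Containment).** Put $d=\mathrm{sd}(\cdot,h_{\le0})$. The function $h$ is sector contained over $D_0$, with constants $a_2>a_1>0$, if
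$$(h-a_1d)(h-a_2d)\le0\quad\text{on }D_0.\tag{2}$$
Equivalently, $d$ lies between $h/a_1$ and $h/a_2$ on $D_0$.

**Definition 3 (RCBF).** A continuous function $\hat h$ is an RCBF over a set $D$, with rate $\hat\gamma:\mathbb R\to\mathbb R_{>0}$ and horizon $\hat\tau>0$, if for every $x\in D$ some $u\in\mathcal U^{(0,\hat\tau]}$ satisfies
$$\max_{t\in(0,\hat\tau]}e^{\hat\gamma(\hat h(\phi(t,x,u)))t}\,\hat h(\phi(t,x,u))\ge\hat h(x).\tag{3}$$
As in [1], the maximum must be attained.

### C. Related Work

The closest result is [2, Theorem 11]. The text of its proof was not available to us, so we make no line-by-line comparison with it. Giving up some exponential rate to absorb a constant such as $a_2/a_1$ is an idea from that line of work. See also the converse theorems for norms in [5].

Hirsch, Fisac and Herbert [6] use viscosity solutions to obtain an approximate decay bound similar to Lemma 1 below. Their version assumes Lipschitz dynamics and compact $U$, and starts from states with $h>0$. Our proof of Lemma 1 uses the maximal-extension argument familiar from viability theory [7]. No result from these works is assumed below.

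## III. Validity of the Signed Distance Function

### A. Two Lemmas

The first lemma supplies the control.

**Lemma 1.** *Let Assumptions 1 and 2 hold, and let $h$ be a CBF over $D_0$ with rates $\alpha,\beta$. For $x\in D_0$, $\tau>0$ and $0<\varepsilon\le c$, there is $u\in\mathcal U^{(0,\tau]}$ such that $y=\phi(\tau,x,u)$ satisfies*
$$y\in D_0,\qquad h(y)\ge e^{-\gamma(h(x))\tau}h(x)-\varepsilon.$$

*Proof.* The function $w(t)=e^{-\gamma(h(x))t}h(x)$ satisfies $\dot w=-\kappa(w)$ and $w(t)\ge-ce^{-\beta t}$. Put $b(t)=w(t)-\varepsilon(1-e^{-\beta t})$. Since $\varepsilon\le c$ and $\kappa$ is increasing,
$$b\ge\max\{-c,\,w-\varepsilon\},\qquad \dot b<-\kappa(w)\le-\kappa(b).$$

Call $u\in\mathcal U^{(0,s]}$, with $0\le s\le\tau$, *good* if $h(\phi(s,x,u))\ge b(s)$. The empty signal is good. Order the good signals by extension.

A nonempty chain without a longest member has a cofinal sequence with lengths $s_k\uparrow s$. Its union, given any value at time $s$, is measurable. By Assumption 1 the resulting trajectory is continuous on $[0,s]$, so this union is good. Zorn's lemma therefore gives a maximal good signal $u$, of length $s$ say.

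Suppose $s<\tau$. The state $\phi(s,x,u)$ lies in $D_0$ because $b\ge-c$. Continue $u$ by a constant $v$ satisfying (1) at this state, and put $g(t)=h(\phi(t,x,u))-b(t)$. Either $g(s)>0$, or $g(s)=0$ and the right derivative of $g$ at $s$ is at least $-\kappa(b(s))-\dot b(s)>0$. In both cases $g>0$ just after $s$, contradicting maximality. Hence $s=\tau$. ∎

The second lemma reconciles the two reference sets, $h_{\le0}$ and $h_{\ge0}$, that appear in the statement of [1].

**Lemma 2.** *If $h$ is $C^1$ and satisfies (2), then $d=-\mathrm{sd}(\cdot,h_{\ge0})$.*

*Proof.* See the Appendix. ∎

### B. Main Result

**Theorem 1 (Signed Distance as an RCBF).** *Let Assumptions 1 and 2 hold. Let $h$ be a CBF over $D_0$ with rates $\alpha,\beta$, sector contained over $D_0$ with constants $a_2>a_1>0$. Let $S$ be closed, with $h_{\ge0}\subseteq S\subseteq D_0$ and $\partial S\cap h_{=0}=\emptyset$. Let $\underline\delta$ and $\overline\delta$ be the infimum and supremum over $D_0$ of the offset*
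$$\mathrm{sd}(\cdot,h_{\ge0})-\mathrm{sd}(\cdot,S),\tag{4}$$
*and suppose $0<\underline\delta\le\overline\delta<\infty$. Given $\hat\alpha>\alpha$ and $0<\hat\beta<\beta$, put $\mu=\min\{\hat\alpha,\hat\beta\}$ and*
$$T_1=\max\left\{\frac{\log(a_2/a_1)}{\hat\alpha-\alpha},\ \frac{\log(a_2/a_1)}{\beta-\hat\beta}\right\},\qquad T_2=\frac{\log(\overline\delta/\underline\delta)}{\mu}.$$
*If $\hat\tau\ge T_1$ and $\hat\tau>T_2$, then $\hat h=-\mathrm{sd}(\cdot,S)$ is an RCBF over $D_0$ with rate $\hat\gamma=\gamma_{\hat\alpha,\hat\beta}$ and horizon $\hat\tau$.*

Since $T_1>0$ and $T_2\ge0$, every $\hat\tau\ge T_1+T_2$ qualifies. The domain $\hat h_{\ge-\hat c}$ used in [1] is by definition a subset of $D_0$. Theorem 1 therefore contains [1, Theorem 3], with the offset signed as in (4).

*Proof.* By Lemma 2, the offset (4) equals $\hat h-d$, so
$$d+\underline\delta\le\hat h\le d+\overline\delta\quad\text{on }D_0.\tag{5}$$
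Define
$$\ell(s)=\min\{s/a_1,\,s/a_2\},\qquad \Psi(s)=e^{\hat\gamma(s)\hat\tau}s.$$
Both functions are continuous, increasing and linear on each half-line. The slopes of $\ell$ are at most $1/a_1$, and those of $\Psi$ are at least $e^{\mu\hat\tau}$. By (2), $d\ge\ell(h)$ on $D_0$.

Fix $x\in D_0$ and put $w=e^{-\gamma(h(x))\hat\tau}h(x)$. Since $\hat\tau\ge T_1$,
$$\Psi(\ell(w))=\begin{cases}e^{(\hat\alpha-\alpha)\hat\tau}\,h(x)/a_2\ \ge\ h(x)/a_1,&h(x)\ge0,\\[2pt] e^{-(\beta-\hat\beta)\hat\tau}\,h(x)/a_1\ \ge\ h(x)/a_2,&h(x)<0.\end{cases}$$
By (2), this gives $\Psi(\ell(w))\ge d(x)$.

Since $\hat\tau>T_2$, the number $\varepsilon=\min\{c,\ a_1(\underline\delta-e^{-\mu\hat\tau}\overline\delta)\}$ is positive. Lemma 1 gives a control $u$ whose endpoint $y=\phi(\hat\tau,x,u)$ lies in $D_0$ and has $h(y)\ge w-\varepsilon$. By (5) and the slope bound on $\ell$,
$$\hat h(y)\ \ge\ \ell(w-\varepsilon)+\underline\delta\ \ge\ \ell(w)-\varepsilon/a_1+\underline\delta\ \ge\ \ell(w)+e^{-\mu\hat\tau}\overline\delta .$$
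Applying $\Psi$ and using its slope bound,
$$\Psi(\hat h(y))\ \ge\ \Psi(\ell(w))+\overline\delta\ \ge\ d(x)+\overline\delta\ \ge\ \hat h(x).\tag{6}$$

The expression maximized in (3) is continuous on $[0,\hat\tau]$, because $(t,s)\mapsto e^{\hat\gamma(s)t}s$ is continuous. It equals $\hat h(x)$ at $t=0$, and by (6) it is at least $\hat h(x)$ at $t=\hat\tau$. Its maximum is therefore attained in $(0,\hat\tau]$, and (3) holds. ∎

### C. The Horizon

The condition $0<\underline\delta\le\overline\delta<\infty$ loses nothing. The offset is nonnegative because $h_{\ge0}\subseteq S$, so the condition says exactly that $T_2$ is a real number. When it fails, the bound in [1] provides no horizon.

The sign of the offset does need correcting. In [1], the supremum and infimum are taken of the negative of (4). Read literally, this inverts the ratio in $T_2$ and gives the threshold $T_1-T_2$. The next example refutes that reading.

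**Example 1.** Let $\dot x=-x$ on $\mathbb R$ and $h(x)=x$. Take $\alpha=\beta=a_1=1$, $\hat\alpha=2$, and any $a_2>1$ and $\hat\beta\in(0,1)$. Let $c=3$ and $S=\{-2\}\cup[-1,\infty)$. The hypotheses of Theorem 1 hold, with
$$\hat h(x)=\max\{x+1,\,-|x+2|\},\qquad \underline\delta=1,\qquad\overline\delta=2.$$
Thus $T_1=(\log a_2)/(1-\hat\beta)$ and $T_2=(\log2)/\hat\beta$.

We have $\hat h(-2)=0$, while the trajectory $-2e^{-t}$ lies outside $S$ for $0<t<\log2$. So (3) fails at $x=-2$ for every $\hat\tau<\log 2$. For $a_2=2$ and $\hat\beta=1/2$, however, $T_1-T_2=0$, and the printed statement would allow every positive horizon.

The example also shows that the coefficient of $T_2$ cannot be lowered. Given $0\le\theta<1$, choose $\hat\beta\in(\theta,1)$ and then $a_2$ close to $1$. Then $T_1+\theta T_2<\log2$, so this horizon is too short.

## IV. From Recurrence to Safety

The argument of Lemma 1 also gives the recurrence assertion of [1, Theorem 2]. For the uncontrolled case, compare [5, Lemma 1]. Let $\mathcal X_u$ be a set of unsafe states.

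**Proposition 1.** *Let Assumption 1 hold, and let $\hat h$ be an RCBF with horizon $\hat\tau$ over a set containing $K=\hat h_{\ge0}$.*

*(i) From each $x\in K$, some trajectory visits $K$ in every interval $(t,t+\hat\tau]$, $t\ge0$.*

*(ii) Suppose that no trajectory starting in $K$, under any input, meets $\mathcal X_u$ during $[0,\hat\tau]$. Then every trajectory as in (i) avoids $\mathcal X_u$ for all time.*

*Proof.* (i) Call a signal on $(0,s]$ good if its trajectory from $x$ ends in $K$ and visits $K$ in $(t,\min\{t+\hat\tau,s\}]$ for each $t\in[0,s)$. The empty signal is good. By (3), applied at the endpoint, every good signal has a proper good extension. A chain of bounded length has a good upper bound, as in Lemma 1, because $K$ is closed. By Zorn's lemma, some chain must therefore have unbounded length. Its union is the required control.

(ii) Every time lies at most $\hat\tau$ after a visit to $K$. ∎

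The safety assertion of [1, Theorem 2] assumes less than (ii). It asks only that, from each point of $K$, *some* input avoid $\mathcal X_u$ up to time $\hat\tau$. This is not sufficient.

**Example 2.** Let $\dot x=u$ with $U=[1,2\pi]$. Take $\hat h(x)=\cos x$, $\hat\gamma\equiv1$, $\hat\tau=1$ and $\mathcal X_u=\pi+2\pi\mathbb Z$. The input $u\equiv2\pi$ reaches a point where $\hat h=1$ within unit time, so $\hat h$ is an RCBF over $\mathbb R$. From $K$, the input $u\equiv1$ avoids $\mathcal X_u$ for unit time. Yet every trajectory eventually meets $\mathcal X_u$.

## V. Conclusion and Discussion

Once a control with nearly the nominal decay is available, the signed-distance theorem of [1], with its sign corrected, reduces to inequality (6). The sector ratio $a_2/a_1$ and the offset ratio $\overline\delta/\underline\delta$ are absorbed over the same time interval, so their costs need not be added. The set $S$ enters the proof only through (5). The same conclusion therefore holds for any continuous $\hat h$ satisfying (5), including sufficiently accurate continuous approximations of a signed distance, with their own offset bounds.

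## Appendix

### A. Proof of Lemma 2

Let $h(z)=0$. By (2), $d(z)=0$, so $z\in\partial h_{\le0}$ and there are points $x_k\to z$ with $h(x_k)>0$. Let $p_k$ be a point of $\partial h_{\le0}$ nearest to $x_k$. Then $p_k\to z$ and $h(p_k)=0$, and (2) gives
$$h(x_k)-h(p_k)\ge a_1\|x_k-p_k\|>0.$$
The mean value theorem and the continuity of $\nabla h$ now give $\nabla h(z)\ne0$. Thus $h$ takes both signs near each of its zeros, and $\partial h_{\le0}=\partial h_{\ge0}=h_{=0}$. Both $d$ and $-\mathrm{sd}(\cdot,h_{\ge0})$ therefore equal $\mathrm{sign}(h)\,\mathrm{dist}(\cdot,h_{=0})$. ∎
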